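# Optimal designs for smoothing splines of high order: an elliptic limit law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limiting distribution of optimal designs for splines whose penalty order $m$ is proportional to the degrees of freedom. For natural spline interpolation at $n$ points with $m/n\to\alpha\in(0,1)$, every sequence of designs whose maximal variance grows subexponentially converges to one explicit distribution $\mu_\alpha$. This applies in particular to $G$-optimal designs. The density of $\mu_\alpha$ is obtained by inverting a function defined by an elliptic integral, and the family connects the uniform with the arcsine distribution. The same limit holds for minimax and normalized $D$-optimal designs for smoothing splines, provided that $n/m\to\infty$ and the smoothing parameter is scaled so that these designs have about $m/\alpha$ degrees of freedom. We also obtain the $m$th root asymptotics of the Kolmogorov $n$-widths of Sobolev classes for $m/n\to\alpha$.

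Keywords and Phrases: Smoothing spline, $D$- and $G$-optimal designs, Runge phenomenon, entire functions, Kolmogorov widths

AMS Subject Classification: Primary 62K05; Secondary 41A15, 41A46

# 1 Introduction

Suppose that a function $g$ on $[-1,1]$ is observed at the points of a design $T=\{t_1,\dots,t_n\}$,
$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with centered, uncorrelated errors of variance $\sigma^2$. The smoothing spline of order $m$ minimizes
$$\sum_{i=1}^n(Y_i-f(t_i))^2+\lambda\int_{-1}^1|f^{(m)}(t)|^2dt.\tag{1.2}$$
For $\lambda=0$ it is understood as the interpolating natural spline of degree $2m-1$. Dette, Melas and Pepelyshev (2007) introduced $D$- and $G$-optimal designs for this estimate. The problem is unusual because the design points are also the knots, so that the regression space moves with the design.

Two extreme cases are familiar. For $n=m$ the estimate is a polynomial, and optimal designs approach the arcsine distribution [see Fejér (1932) or Kiefer and Studden (1976)]. By the theorem of Kalmár and Walsh, any other limit makes polynomial interpolation exponentially unstable [see Walsh (1969), Chapter VII]. For small $m$ it is customary to use uniform designs. The $G$-optimal designs which Dette, Melas and Pepelyshev (2007) computed for cubic interpolation lie between these two. We ask which distributions connect the extremes, and whether natural splines obey a theorem of Kalmár–Walsh type.

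The closest results known to us concern a fixed kernel. Limits of determinant maximizing points were studied by Bos and Maier (2002) for radial functions and by Bos, De Marchi and Levenberg (2014) for ridge functions. Platte and Driscoll (2005) found stable node densities for Gaussians with equally spaced centers by a reduction to polynomials. For general kernels, Neumayer and Ullrich (2026) bound the error of $D$-optimal designs in terms of widths, without locating the points. The $L^2$ widths of Sobolev classes are classical for fixed $m$ [Kolmogorov (1936)], and for $n=m\to\infty$ they follow from Böttcher and Widom (2007). We know of no corresponding results for $m/n\to\alpha\in(0,1)$.

In Section 2 we define the optimality criteria. The limit distributions $\mu_\alpha$ are introduced in Section 3. In Section 4 we show that they bound the local density of zeros of functions with a given bound on the $m$th derivative. The main results are in Section 5: the theorem of Kalmár–Walsh type (Theorem 5.2), the widths (Theorem 5.3), and the limit law for $\lambda>0$ and $n/m\to\infty$ (Theorem 5.4). Section 6 contains limiting cases and a numerical comparison. The strategy of matching a local density bound with a global dimension count is inspired by Landau (1967) and by the treatment of Fekete points in Marzo and Ortega-Cerdà (2010).

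# 2 The optimality criteria

Let $m\ge2$, let $\|\cdot\|$ be the norm of $L^2[-1,1]$, and equip the Sobolev space $W^m$ with the form $\langle f,g\rangle=\int_{-1}^1f^{(m)}g^{(m)}$. For a design $T$ of $n\ge m$ distinct points, the space $N^{2m}(T)$ of natural splines consists of the functions orthogonal to all functions vanishing on $T$ [see Wahba (1990)]. Let $\ell_1,\dots,\ell_n$ be its Lagrange basis, and put
$$P_T(t)=\sup\{f(t)^2: f|_T=0,\ \|f^{(m)}\|\le1\}.$$
For $t\notin T$ there is a function $h_t\in N^{2m}(T\cup\{t\})$, vanishing on $T$, with
$$\langle f,h_t\rangle=f(t)-\sum_i\ell_i(t)f(t_i)\quad(f\in W^m),\qquad h_t(t)=\|h_t^{(m)}\|^2=P_T(t).\tag{2.1}$$
In particular, $\|\ell_i^{(m)}\|^{-2}=P_{T\setminus\{t_i\}}(t_i)$ if $n>m$.

Let $\varphi=(\varphi_1,\dots,\varphi_n)^T$ be a basis of $N^{2m}(T)$ beginning with $1,t,\dots,t^{m-1}$. Put $X=(\varphi_j(t_i))$, $B=(\langle\varphi_i,\varphi_j\rangle)$ and $M=X^TX+\lambda B$. For $\lambda=0$ the $G$-criterion of Dette, Melas and Pepelyshev (2007) is the standardized maximal variance
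$$G(T)=\max_t\varphi^T(t)M^{-1}\varphi(t)=\max_t\sum_{i=1}^n\ell_i(t)^2 .$$
Their $D$-criterion $\det M$ depends on the basis. We use instead
$$\Delta_\lambda(T)=\det M/\det V,$$
where $V$ is the lower right $(n-m)\times(n-m)$ block of $B$. This ratio does not depend on the choice of $\varphi_{m+1},\dots,\varphi_n$. Its maximizers are called $\Delta_\lambda$-optimal. A *gap* of $T$ is a component of $[-1,1]\setminus T$.

**Lemma 2.1.**

*(i) $\Delta_0(T\cup\{t\})=\Delta_0(T)P_T(t)$ for $t\notin T$.*

*(ii) On each gap, $P_T$ is a log-concave polynomial of degree at most $4m$.*

*(iii) For $n>m$, $\Delta_0$-optimal designs exist and satisfy $|\ell_i|\le1$ and $\|\ell_i^{(m)}\|^{-2}\ge\max_tP_T(t)$ for all $i$. In particular $\inf_TG(T)\le n$.*

**Proof.** Appending $h_t$ to the basis multiplies both $\det X$ and $\det V$ by $P_T(t)$. This gives (i). By (2.1),
$$(m-1)!\,h_t^{(m)}(x)=(t-x)_+^{m-1}-\sum_i\ell_i(t)(t_i-x)_+^{m-1},$$
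and integrating the square gives the bound on the degree.

By (i), $\Delta_0(T)$ is the squared Vandermonde determinant of $t_1,\dots,t_m$ times the Gram determinant of the functions $h_{t_{m+1}},\dots,h_{t_n}$ belonging to the design $\{t_1,\dots,t_m\}$. The Cauchy–Binet formula therefore gives
$$\Delta_0(T)=\mathrm{const}\int_{-1<x_1<\dots<x_{n-m}<1}D_m(T,x)^2dx,\tag{2.2}$$
where $D_m(T,x)$ is the determinant with rows
$$\big(1,t_i,\dots,t_i^{m-1},(t_i-x_1)_+^{m-1},\dots,(t_i-x_{n-m})_+^{m-1}\big).$$
Let $t_1<\dots<t_n$. Subtracting consecutive rows shows that $D_m(T,x)$ is a constant multiple of the integral of $D_{m-1}(S,x)$ over $t_1<s_1<t_2<\dots<s_{n-1}<t_n$. Moreover, $D_1$ is the indicator of the convex set on which its two arguments interlace. Marginals of log-concave functions are log-concave [Prékopa (1973)]. Hence $\Delta_0$ is log-concave on the ordered designs, and (ii) follows from (i).

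By (2.2), $\Delta_0$ extends continuously to $[-1,1]^n$ and vanishes if two points coincide. So a maximizer exists. By (i), each of its points $t_i$ maximizes $P_{T\setminus\{t_i\}}$, and $P_{T\setminus\{t_i\}}\ge P_T$. Since $\ell_i(t)^2\le P_{T\setminus\{t_i\}}(t)\|\ell_i^{(m)}\|^2$, (iii) follows. □

For $\lambda>0$ define
$$v_T(t)=\sup_{f\ne0}\frac{f(t)^2}{\sum_if(t_i)^2+\lambda\|f^{(m)}\|^2}=\varphi^T(t)M^{-1}\varphi(t)+\frac{P_T(t)}\lambda.\tag{2.3}$$
If $\lambda=\sigma^2/\rho^2$, then $\sigma^2v_T(t)$ is the linear minimax risk for estimating $g(t)$ when $\|g^{(m)}\|\le\rho$ [see Li (1982)]. Dette, Melas and Pepelyshev (2007) use only the first term, which is the whole risk at the design points. We keep both terms and call a design *minimax* if it minimizes $\max_tv_T(t)$. The degrees of freedom are $\mathrm{df}(T)=\sum_iv_T(t_i)$, the trace of the smoother matrix. Appending $h_t$ to the basis gives
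$$\Delta_\lambda(T\cup\{t\})=\lambda\,\Delta_\lambda(T)\,(1+v_T(t)).\tag{2.4}$$

For $\lambda>0$ we also admit replications, as long as $T$ has at least $m$ distinct points. The supremum in (2.3) still defines $v_T$. To extend $\Delta_\lambda$, write $M=X^T(I+\lambda\Lambda)X$ with $\Lambda=(\langle\ell_i,\ell_j\rangle)$, a matrix of rank $n-m$. For $S\subset T$ with $|S|\ge m$, complete a basis of $N^{2m}(S)$ by the $\ell_i$ with $t_i\notin S$. This shows that the principal minor of $\Lambda$ indexed by $T\setminus S$ is $\Delta_0(S)/\Delta_0(T)$. Thus
$$\Delta_\lambda(T)=\sum_{S\subset T,\ |S|\ge m}\lambda^{n-|S|}\Delta_0(S).$$
This expression is continuous on $[-1,1]^n$ and vanishes if there are fewer than $m$ distinct points. Hence $\Delta_\lambda$-optimal designs exist, and (2.4) remains valid by continuity.

# 3 A family of limit distributions

For $\alpha\in(0,1)$ let $q\in(0,1)$ be the unique solution of
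$$\frac1\alpha=1+4\sum_{j=1}^\infty\frac{q^j}{(1+q^j)^2}.\tag{3.1}$$
Let $k$ be the elliptic modulus with nome $q$, and let $K,E,K',E'$ be the associated complete elliptic integrals. Put
$$b=\frac{2K}\pi,\qquad a=kb,\qquad c=b\sqrt{1-E/K},\qquad R(s)=\sqrt{(s^2-a^2)(s^2-b^2)},$$
$$\tau(x)=\frac1x\int_b^x\frac{s^2-c^2}{R(s)}\,ds\quad(x\ge b),\qquad \log\omega_\alpha=\int_a^b\frac{s^2-c^2}{|R(s)|}\log s\,ds.\tag{3.2}$$
The measure $\mu_\alpha$ is defined by the density
$$p_\alpha(t)=\frac\alpha\pi\,\tau^{-1}(|t|),\qquad-1<t<1,\tag{3.3}$$
where $\tau^{-1}$ is the inverse function. The choice of $c$ and Legendre's relation give
$$\int_0^a\frac{s^2-c^2}{|R(s)|}ds=b(K-E)-\frac{c^2K}b=0,\qquad\int_a^b\frac{s^2-c^2}{|R(s)|}ds=bE'-\frac{c^2K'}b=1.\tag{3.4}$$
Hence $0<c<a<\omega_\alpha<b$. The number $\omega=\omega_\alpha$ depends continuously on $\alpha$.

**Lemma 3.1.** *The function $\tau$ is an increasing bijection of $[b,\infty)$ onto $[0,1)$, and $p_\alpha$ is a probability density. There is a continuous function $\nu\ge0$ on $[0,\infty)$ with $\nu(0)>0$, $\nu(\infty)=1/\pi$ and $2\int_0^a\nu=1/\alpha-1$ such that*
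$$u(\zeta)=\int_0^\infty\log|1-\zeta^2/x^2|\,\nu(x)dx,\qquad w(\zeta)=u(\zeta)+\log|\zeta/\omega|$$
*have the following properties.*

*(i) $u$ is Lipschitz on $\mathbb C$, and $w(\zeta)=|\operatorname{Im}\zeta|+O(1)$ as $\zeta\to\infty$.*

*(ii) $u\le0$ and $w\le0$ on $\mathbb R$, and $u=0$ on $[-a,a]$.*

*(iii) $w(\pm x+iy)\ge\tau(x)|y|$ for $x>b$ and real $y$.*

**Proof.** In the upper half plane take the branch $R(\zeta)\sim\zeta^2$ and put $\Theta(\zeta)=\int_b^\zeta(s^2-c^2)/R(s)\,ds$. By (3.4),
$$\Theta(x)=i\int_x^b\frac{s^2-c^2}{|R(s)|}ds\ \text{ on }[a,b],\qquad\Theta(x)=i+\int_0^x\frac{c^2-s^2}{|R(s)|}ds\ \text{ on }[0,a],$$
and the last integral is nonnegative. On the imaginary axis $\Theta$ is purely imaginary, so $\Theta(-\bar\zeta)=-\overline{\Theta(\zeta)}$. Thus $\Theta$ extends to an odd analytic function in $|\zeta|>b$, where
$$\Theta'(\zeta)=\exp\sum_{j\ge1}\frac1j\Big(\frac{a^{2j}+b^{2j}}2-c^{2j}\Big)\zeta^{-2j}.$$
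Consequently $\tau(\zeta)=\Theta(\zeta)/\zeta=1-\sum_{j\ge1}\tau_j\zeta^{-2j}$ with all $\tau_j>0$. This proves the assertion on $\tau$. It also shows that $\operatorname{Re}\tau(x+iy)\ge\tau(x)$ for $x>b$.

Put $U(\zeta)=-i\int_0^\zeta(\Theta(s)-i)\,ds/s$. Define $u=\operatorname{Re}U$ in the upper half plane and $u(\bar\zeta)=u(\zeta)$. The derivative $U'$ is bounded and $(U+\log\zeta)'=-i\Theta/\zeta$, which gives (i). On $[0,a]$ we have $u=0$. On $[a,b]$ the function $u$ decreases and $w$ increases. On $[b,\infty)$ the function $w$ is constant, and an integration by parts in (3.2) shows that $w(b)=0$. This gives (ii), and (iii) follows from $\partial_yw=\operatorname{Re}\tau$.

The normal derivative of $u$ on $\mathbb R$ is $\pi\nu(x):=\operatorname{Re}\Theta(x)/x\ge0$. So $u$ is subharmonic with Riesz measure $\nu(x)dx$. Its difference from the integral in the lemma is harmonic, even and bounded by a multiple of $|\zeta|$. The difference is therefore zero.

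For $x=a\operatorname{sn}(2K\vartheta/\pi)$ we have $\operatorname{Re}\Theta(x)=bZ(2K\vartheta/\pi)$, where $Z$ is Jacobi's zeta function. The classical expansions [see Whittaker and Watson (1927), Chapters 21 and 22] read
$$\operatorname{Re}\Theta(x)=4\sum_{j\ge1}\frac{q^j\sin2j\vartheta}{1-q^{2j}},\qquad\frac{d\log x}{d\vartheta}=\cot\vartheta-4\sum_{j\ge1}\frac{q^j\sin2j\vartheta}{1+q^j}.$$
Integrating their product over $(0,\pi/2)$ gives
$$2\int_0^a\nu=4\sum_{j\ge1}\frac{q^j}{1-q^{2j}}\Big(1-\frac{2q^j}{1+q^j}\Big)=\frac1\alpha-1 .$$

Finally, $U(\zeta)+i\zeta+\log\zeta$ has a limit at infinity. Its imaginary part is $\pi/2$, because $U$ is real on the imaginary axis. Hence $\pi\int_0^x\nu=-\operatorname{Im}U(x)=x-\pi/2+o(1)$. Since $\nu=0$ on $[a,b]$ and $\pi\nu=\tau$ on $[b,\infty)$,
$$\int_0^1\tau^{-1}=b+\int_b^\infty(1-\tau)=\frac\pi2+\pi\int_0^a\nu=\frac\pi{2\alpha}.$$
So $p_\alpha$ has integral one. □

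From now on $m\to\infty$, and $C$ denotes varying constants independent of $m$. We discretize $u$ in the manner customary in weighted approximation [see Saff and Totik (1997)]. Let $x_j\ge0$ be the least number with $m\int_0^{x_j}\nu=j$. Then $x_j-x_{j-1}\ge1/(Cm)$ and $x_1\le C/m$. Put
$$A(\zeta)=\prod_{j\ge2}(1-\zeta^2/x_j^2),\qquad\tilde A(\zeta)=(\zeta/\omega)^mA(\zeta).$$

**Lemma 3.2.** *We have $|A|\le m^Ce^{mu}$ on $\mathbb C$. On every fixed bounded set,*
$$|A(\zeta)|\ge m^{-C}\operatorname{dist}(\zeta,\{\pm x_j:j\ge1\})\,e^{mu(\zeta)}.$$
*In particular, $A$ and $\tilde A$ have exponential type at most $m$ and are bounded by $m^C$ on $\mathbb R$.*

**Proof.** Fix $\zeta$, let $\phi(x)=\log|1-\zeta^2/x^2|$, and put $\phi_j=m\int_{x_{j-1}}^{x_j}\phi\,\nu$, so that $\sum_j\phi_j=mu(\zeta)$. The function $\phi$ decreases up to a point of some interval $[x_{l-1},x_l]$ and increases afterwards. Comparing each $\phi(x_j)$ with the adjacent means gives
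$$mu(\zeta)-\sum_{j\in\{1,l\}}\phi_j+\phi(x_{l-1})+\phi(x_l)\le\sum_{j\ge1}\phi(x_j)\le mu(\zeta)-\phi_l .$$
Here $\phi(x_0)$ is omitted. If $\phi$ decreases throughout, all terms involving $l$ are omitted. From
$$-\log\Big(1+\frac{|\zeta|}{|x-|\zeta||}\Big)\le\phi(x)\le2\log\Big(1+\frac{|\zeta|}x\Big)$$
and the boundedness of $\nu$, both $-\phi_j$ and $\phi_j/2$ are at most $\log(Cm(1+|\zeta|))$.

For $|\zeta|\ge2x_1$ the factor $|1-\zeta^2/x_1^2|$, which is absent from $A$, is at least $1+|\zeta|$. This proves the upper bound there. The maximum principle and the Lipschitz property of $u$ extend it to $|\zeta|<2x_1$.

On a bounded set the absent factor is at most $Cm^2$. Also $e^{\phi(x_j)}\ge\operatorname{dist}(\zeta,\{\pm x_j\})/x_j$, and of two consecutive such distances one is at least $1/(Cm)$. This gives the lower bound. □

For a function on $[-1,1]$ we write $\hat f(x)=\int_{-1}^1f(t)e^{-imxt}dt$.

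**Lemma 3.3.** *There is a subspace $\mathcal V_\alpha\subset W^m$ of dimension at least $m/\alpha-4$ on which $\|f^{(m)}\|\le m^C(m\omega_\alpha)^m\|f\|$.*

**Proof.** The function $A$ has at least $m/\alpha-m-4$ zeros $y$ in $[-a,a]$, and $|A'(y)|\ge m^{-C}$ at each of them. By the Paley–Wiener theorem, the functions $A(x)/(x-y)$ are transforms of functions supported in $[-1,1]$ with $m$ derivatives in $L^2(\mathbb R)$. The span of the latter is closed under conjugation. Let $\mathcal S$ be the space of its real elements.

For $\psi\in\mathcal S$ we have
$$\hat\psi(x)=\sum_y\hat\psi(y)\frac{A(x)}{A'(y)(x-y)},\qquad|\hat\psi(y)|\le\sqrt2\,\|\psi\|.$$
By Lemma 3.2 and Bernstein's inequality, $\tilde A(x)/(x-y)$ has norm at most $m^C$ in $L^2(\mathbb R)$. Hence $\|\psi^{(m)}\|\le m^C(m\omega)^m\|\psi\|$.

Let $\mathcal V_\alpha=\{f:f^{(m)}\in\mathcal S\}$. If $f^{(m)}=\psi$, then integration by parts gives $\|\psi\|^2=|\int f\psi^{(m)}|\le\|f\|\,\|\psi^{(m)}\|$, and the assertion follows. □

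# 4 Zeros of functions with a bounded derivative of high order

We call a sequence $f_m\in W^m$ *$\alpha$-bounded* if
$$\|f_m\|_\infty\le e^{o(m)},\qquad\|f_m^{(m)}\|\le e^{o(m)}(m\omega_\alpha)^m .$$
We first note a crude estimate. If $\|f\|_\infty\le e^m$ and $\|f^{(m)}\|\le(m\omega_0)^m$ with $\omega_0$ fixed, then
$$\|f^{(j)}\|_\infty\le C^mj!\qquad(j<m).\tag{4.1}$$
Indeed, the remainder in the Taylor expansion of degree $m-1$ at $0$ has $j$th derivative at most $(m\omega_0)^m/(m-1-j)!\le C^mj!$. The Taylor polynomial is thus bounded by $C^m$ on $[-1,1]$, and with a larger $C$ on $|z|\le2$. Cauchy's estimate then gives (4.1).

Let $Z_m\subset[-1,1]$ be finite sets such that $m^{-1}\sum_{z\in Z_m}\delta_z$ converges weakly to a finite measure $\gamma$. We call $t\in[-1,1]$ *free* (for $\alpha$) if, along some subsequence, there are $\alpha$-bounded $f_m$ and points $s_m\to t$ with $|f_m(s_m)|\ge1$ and $f_m=0$ on $Z_m\setminus\{s_m\}$.

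**Lemma 4.1.** *Let $t$ be free. Then $\gamma(\{t\})=0$. Moreover, if $\Omega>b$, $0<6\Omega\delta<\min\{1,\log(\Omega/\omega)\}$ and $|t|+3\delta<\tau(\Omega)$, then*
$$\frac1{2\delta}\int\log_+\frac\delta{|s-t|}\,d\gamma(s)\le\frac\Omega\pi.\tag{4.2}$$

**Proof.** Write $f=f_m$. If $f$ has $j<m$ zeros within distance $r$ of $s_m$, then $1\le C^mr^j$ by (4.1). An atom at $t$ would allow $j=\lfloor\epsilon m\rfloor$ with fixed $\epsilon>0$ and arbitrarily small $r$. This is impossible.

To prove (4.2) we split $f$ into an entire function and a small remainder. Choose $\Omega_m\to\Omega$ at distance at least $1/(Cm)$ from all $x_j$. Let $\Gamma$ be the boundary of the rectangle with corners $\pm\Omega_m\pm iH$. If $H$ is large and fixed, Lemmas 3.1 and 3.2 give
$$|\tilde A(\zeta)|\ge e^{m\tau(\Omega)|\operatorname{Im}\zeta|-o(m)}\qquad(\zeta\in\Gamma).$$
Put
$$I_z(x)=\frac1{2\pi i}\oint_\Gamma\frac{e^{im\zeta z}}{\tilde A(\zeta)(\zeta-x)}\,d\zeta .$$
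The norm of $x\mapsto1/(\zeta-x)$ in $L^2(\mathbb R)$ is $(\pi/|\operatorname{Im}\zeta|)^{1/2}$, which is integrable on $\Gamma$. Hence $z\mapsto I_z\in L^2(\mathbb R)$ is entire, and
$$\|I_z\|_{L^2(\mathbb R)}\le e^{m\Omega|\operatorname{Im}z|+o(m)}\qquad(|\operatorname{Re}z|\le\tau(\Omega),\ |\operatorname{Im}z|\le1).\tag{4.3}$$

For $s\in[-1,1]$, let $S_s$ be $\tilde A$ times the sum of the principal parts of $e^{im\zeta s}/\tilde A(\zeta)$ inside $\Gamma$. By the residue theorem,
$$S_s(x)=e^{imxs}\mathbf 1_{\{|x|<\Omega_m\}}-\tilde A(x)I_s(x)$$
for almost all real $x$. Both $S_s$ and $Q_s(x)=(e^{imxs}-S_s(x))/(imx)^m$ are entire, of type at most $m$, and square integrable on $\mathbb R$. They are therefore of the form $\int_{-1}^1\psi_0(t)e^{imxt}dt$ and $\int_{-1}^1\psi_1(t)e^{imxt}dt$ with $\psi_0,\psi_1\in L^2$. The identity $f(s)=\int f\psi_0+\int f^{(m)}\psi_1$ holds for exponentials, and by density on $W^m$. Parseval's formula now gives $f=F_1+F_2$ on $[-1,1]$, where
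$$F_1(s)=\frac m{2\pi}\int_{|x|<\Omega_m}\hat f(x)e^{imxs}dx-\frac m{2\pi}\int_{\mathbb R}\Big(\tilde A\hat f-(im\omega)^{-m}A\widehat{f^{(m)}}\Big)I_s\,dx,$$
$$F_2(s)=\frac m{2\pi}\int_{|x|>\Omega_m}(imx)^{-m}\widehat{f^{(m)}}(x)e^{imxs}dx .$$
The function $F_1$ is entire. By the Cauchy–Schwarz inequality, $|F_1(z)|$ obeys the bound in (4.3), and
$$|F_2^{(j)}|\le e^{o(m)}(\omega/\Omega)^m(m\Omega)^j\qquad(j<m).$$

Let $r\le3\delta$, and select at most $m-1$ points $z_l\in Z_m\setminus\{s_m\}$ within distance $r$ of $s_m$. Let $p$ be the polynomial interpolating $F_2$ at these points and at $s_m$. For $|z-s_m|\le r$ and large $m$, Newton's formula gives
$$|p(z)|\le e^{o(m)}(\omega/\Omega)^me^{2mr\Omega}\le1 .$$
The entire function $F_1+p$ vanishes at the $z_l$ and has modulus at least one at $s_m$. By Jensen's formula,
$$\sum_l\log\frac r{|z_l-s_m|}\le\frac{2r}\pi\,m\Omega+o(m).$$
The choice $r=3\delta$ shows that eventually fewer than $m-1$ points of $Z_m\setminus\{s_m\}$ lie within $\delta$ of $s_m$. For $r=\delta$ we may therefore select all of them, and (4.2) follows by lower semicontinuity. □

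**Corollary 4.2.**

*(i) If every point of $[-1,1]$ is free, then $\gamma\le\mu_\alpha/\alpha$.*

*(ii) Let $J\subset[-1,1]$ be a closed interval and $\epsilon>0$. There are sets $Z_m$ with $|Z_m|\le m(\mu_\alpha(J)/\alpha+\epsilon)$ such that every $\alpha$-bounded sequence with $f_m|_{Z_m}=0$ eventually satisfies $\max_J|f_m|<1$.*

**Proof.** The kernel in (4.2) is a probability density. In case (i), letting $\delta\to0$ shows that $\gamma\le(\Omega/\pi)dt$ on $(-\tau(\Omega),\tau(\Omega))$ for every $\Omega>b$. There are no atoms at $\pm1$, so the assertion follows from (3.3).

For (ii), choose $Z_m$ so that $\gamma$ has density $p_\alpha/\alpha+\epsilon/5$ on $J$, and atoms of mass $\epsilon/5$ at the endpoints of $J$. By Lemma 4.1 no point of $J$ is free. The assertion follows by compactness. □

The next lemma limits the decay of a function near a point where it is large. Put
$$\chi_f(\theta)=\min\{1,\ m^{-1}\log_+(1/|f(\cos\theta)|)\}.$$

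**Lemma 4.3.** *Suppose that $\|f\|_\infty\le e^{\epsilon m}$ with $0\le\epsilon\le1$, that $\|f^{(m)}\|\le(m\omega_0)^m$, and that $|f(\cos\theta_0)|\ge1$. Then, with $C$ depending only on $\omega_0$,*
$$\int_{y<|h|<\pi}\chi_f(\theta_0+h)\frac{dh}{h^2}\le C+C\,\frac{\epsilon+1/m}y\qquad(0<y<1).$$

**Proof.** By Jackson's theorem, the error of best uniform approximation by polynomials of degree $N>j$ is at most $(\pi/2)^j\|f^{(j)}\|_\infty/(N-j+2)^j$ [see Cheney (1966), Section 4.6]. Taking $j=m-1$ and using (4.1), we find a polynomial $p$ of degree $N\le Cm$ with $\|f-p\|_\infty\le e^{-m}$. The function $F(\theta)=p(\cos\theta)$ satisfies $|F(\theta_0)|\ge1/2$, and $|F|\le2e^{\epsilon m-m\chi_f}$ on $\mathbb R$.

Since $F$ has exponential type at most $N$ and is bounded on $\mathbb R$, $\log|F(z)|$ is at most $N|\operatorname{Im}z|$ plus the Poisson integral of $\log|F|$. Average this inequality over the circle $|z-\theta_0|=y$. The averaged Poisson kernel is a probability density, and it is at least $y/(2\pi^2h^2)$ at $\theta_0+h$ for $|h|>y$. By subharmonicity,
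$$-\log2\le Ny+\log2+\epsilon m-\frac{my}{2\pi^2}\int_{y<|h|<\pi}\chi_f(\theta_0+h)\frac{dh}{h^2},$$
which proves the lemma. □

# 5 The limiting distribution of optimal designs

In this section $n$, $\lambda$ and $T$ depend on $m$, and $\xi_T=n^{-1}\sum_i\delta_{t_i}$. We begin with $\lambda=0$. To apply Corollary 4.2 we need a bound on $\|\ell_j^{(m)}\|$, whereas the $G$-criterion only controls $\|\ell_j\|_\infty$. The following lemma is the first step in closing this gap.

We will use an elementary inequality. If $g\in W^m$ has at least $m$ zeros and $\Pi$ is a monic polynomial of degree $r$ with all zeros in $[-1,1]$, then
$$\|(\Pi g)^{(m)}\|\le m2^r\binom{m+r}r\|g^{(m)}\|.\tag{5.1}$$
This follows from Leibniz's rule, since $\|\Pi^{(i)}\|_\infty\le i!\binom ri2^{r-i}$ and, by Rolle's theorem, $\|g^{(m-i)}\|\le m2^i\|g^{(m)}\|/i!$.

**Lemma 5.1.** *Let $m/n\to\alpha\in(0,1)$ and $G(T)\le e^{o(m)}$. Then the length $\eta$ of the largest gap tends to zero. There are sets $\mathcal R\subset[-1,1]$, with complements of measure $o(1)$, such that each $t\in\mathcal R$ has an adjacent design point $t_j$ with*
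$$\|\ell_j^{(m)}\|^2P_T(t)\le e^{o(m)},$$
*uniformly in $t\in\mathcal R$.*

**Proof.** Let $s$ be the midpoint of the largest gap. Interpolation reproduces the polynomial $(1-(x-s)^2/4)^{\lfloor(m-1)/2\rfloor}$. Hence
$$1\le n\sqrt{G(T)}\,(1-\eta^2/16)^{\lfloor(m-1)/2\rfloor},$$
and $\eta\to0$.

Put $L=\eta^{-1/4}$. Let $\mathcal R$ consist of the points $t$ with $|t|<1-\sqrt\eta$ for which every interval $[t-x,t+x]$, $x>0$, contains at most $Lmx$ design points. By the Hardy–Littlewood maximal inequality, its complement has measure $o(1)$. Fix $t\in\mathcal R$. The $l$th nearest design point has distance at least $l/(Lm)$ from $t$.

*Step 1: comparison with polynomial interpolation.* Let $z_0<\dots<z_n$ be the points of $T\cup\{t\}$. The functional (2.1) annihilates polynomials of degree less than $m$. It is therefore a combination
$$\sum_{l=0}^{n-m}\beta_l\,[z_l,\dots,z_{l+m}]f\tag{5.2}$$
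of divided differences. Write $[z_l,\dots,z_{l+m}]f=\int N_lf^{(m)}$ with B-splines $N_l\ge0$. Then $h_t^{(m)}=\sum_l\beta_lN_l$. So the Gram matrix of the $N_l$ maps $(\beta_l)$ to the vector $([z_l,\dots,z_{l+m}]h_t)_l$. This vector weakly alternates in sign, because $h_t$ vanishes on $T$.

The Gram matrix of the B-splines is invertible and all its minors are nonnegative [see Karlin (1968), Chapter 10]. Its inverse therefore has checkerboard signs, and the $\beta_l$ weakly alternate. Consequently there is no cancellation in (5.2) among the contributions to the coefficient of any $f(z_i)$.

The coefficient of $f(t)$ is one, so some term contributes at least $1/(m+1)$ to it. Let $S$ be the set of the $m$ design points occurring in this term. For $t_j\in S$ we obtain
$$\prod_{t_i\in S\setminus\{t_j\}}\frac{|t-t_i|}{|t_j-t_i|}\le(m+1)|\ell_j(t)|\le e^{o(m)}.\tag{5.3}$$

*Step 2: separation.* By symmetry we may assume that at least $m/2$ points of $S$ lie to the left of $t$. Let $t_j$ be the left neighbor of $t$. In (5.3), the factors belonging to points on the right of $t$ have product at least
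$$\prod_{l=1}^m(1+\eta Lm/l)^{-1}=e^{-o(m)},$$
because $\eta L\to0$. The remaining factors are all at least one, so any subproduct of them is at most $e^{o(m)}$.

Let $\Pi$ be the monic polynomial whose zeros are the design points other than $t_j$ within distance $\sqrt\eta$ of $t$. Its degree is $r\le m\eta^{1/4}$, so its zeros to the left of $t$ belong to $S$. Its zeros to the right are farther from $t_j$ than from $t$. Therefore
$$|\Pi(t_j)|\ge e^{-o(m)}|\Pi(t)|\ge e^{-o(m)}\frac{r!}{(Lm)^r}=e^{-o(m)}.\tag{5.4}$$

*Step 3: a competitor for $\ell_j$.* Remove $t_j$ and the zeros of $\Pi$ from $T$. The remaining design $T'$ has at least $m$ points for large $m$, and $[t-\sqrt\eta,t]$ lies in one of its gaps. There $P_{T'}$ is a polynomial of degree at most $4m$. By Chebyshev's bound on the growth of polynomials, some $s\in[t-\sqrt\eta,t-\sqrt\eta/2]$ satisfies $P_{T'}(s)\ge C^{-m}P_{T'}(t)$.

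We have $t_j=(1-\vartheta)t+\vartheta s$ with $0\le\vartheta\le2\sqrt\eta$. Log-concavity gives
$$P_{T'}(t_j)\ge e^{-o(m)}P_{T'}(t)\ge e^{-o(m)}P_T(t).$$
Choose $g$ vanishing on $T'$ with $g(t_j)=1$ and $\|g^{(m)}\|^2=1/P_{T'}(t_j)$. The function $\Pi g/\Pi(t_j)$ agrees with $\ell_j$ on $T$, so the norm of its $m$th derivative is at least $\|\ell_j^{(m)}\|$. The assertion follows from (5.1) and (5.4). □

**Theorem 5.2.** *Let $\lambda=0$, $m\to\infty$ and $m/n\to\alpha\in(0,1)$. If $G(T)^{1/n}\to1$, then $\xi_T\to\mu_\alpha$ weakly. In particular, this holds for $G$-optimal and for $\Delta_0$-optimal designs. If $\xi_T$ converges to any other measure, then $\liminf G(T)^{1/n}>1$.*

**Proof.** Since $G\ge1$, the last two assertions follow from the first and Lemma 2.1(iii). Put $F=(m\omega)^m\sqrt{P_T}$ and $\chi=\chi_F$. We show that $\chi\to0$ in $L^1[0,2\pi]$.

Let $t=\cos\theta\in\mathcal R$ with $\chi(\theta)<1$. Lemma 5.1 gives an adjacent design point $t_j$ with
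$$\|\ell_j^{(m)}\|\le e^{m\chi(\theta)+o(m)}(m\omega)^m.\tag{5.5}$$
The function $(s-t_j)\ell_j(s)$ vanishes on $T$. By (5.1) and the definition of $P_T$,
$$|s-t_j|\,|\ell_j(s)|\le e^{m\chi(\theta)+o(m)}F(s).$$
Thus $\chi_{\ell_j}(\theta')\ge(\chi(\theta')-\chi(\theta))_+-o(1)$ whenever $|\cos\theta'-t_j|\ge1/m$. Apply Lemma 4.3 to $\ell_j$, with $\omega_0=e^2\omega$, at a point $\theta_0=\theta+o(1)$ with $\cos\theta_0=t_j$. For each fixed $y\in(0,1)$ we obtain
$$\int_{y<|h|<\pi}(\chi(\theta+h)-\chi(\theta))_+\frac{dh}{h^2}\le C+o(1),$$
uniformly in $\theta$ and with $C$ independent of $y$. This inequality is trivial if $\chi(\theta)=1$. The set where $\cos\theta\notin\mathcal R$ has measure $o(1)$. Integration over $\theta$ therefore gives
$$\int_y^\pi\Phi(h)\frac{dh}{h^2}\le C+o(1),\qquad\Phi(h)=\int_0^{2\pi}|\chi(\theta+h)-\chi(\theta)|\,d\theta.\tag{5.6}$$

We now use the idea behind the criterion for constant functions in Brezis (2002). The function $\Phi$ is periodic and satisfies $\Phi(2^lh)\le2^l\Phi(h)$. Hence each interval $[2^{1-l}\pi,2^{2-l}\pi]\subset[y,\pi]$ contributes at least $(4\pi)^{-2}\int_0^{2\pi}\Phi$ to (5.6). Since $y$ is arbitrarily small, $\int_0^{2\pi}\Phi\to0$. So $\chi-\bar\chi\to0$ in $L^1$, where $\bar\chi$ is the mean of $\chi$.

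For $\beta<\alpha$, the space $\mathcal V_\beta$ of Lemma 3.3 eventually has dimension greater than $n$. It then contains a function $f$ vanishing on $T$ with $\|f\|_\infty=1$. Letting $\beta\uparrow\alpha$ slowly, we obtain an $\alpha$-bounded sequence of such functions. They satisfy $|f|\le e^{o(m)}F$, so $\chi_f\ge\chi-o(1)$. Lemma 4.3, applied at a maximum of $|f|$, gives
$$2\bar\chi\,(1/y-1/\pi)\le C+o(1)$$
for each fixed $y$. Hence $\bar\chi\to0$.

For every $t\in[-1,1]$ we can now choose $\theta_m$ with $\cos\theta_m\in\mathcal R$, $\cos\theta_m\to t$ and $\chi(\theta_m)\to0$. By (5.5) the corresponding Lagrange splines are $\alpha$-bounded. So every point is free for $Z_m=T$, along any subsequence on which $\xi_T$ converges to a measure $\mu$. Corollary 4.2(i), with $\gamma=\mu/\alpha$, gives $\mu\le\mu_\alpha$. Both are probability measures, so they coincide. □

Let $d_n$ be the Kolmogorov $n$-width of $\{f\in W^m:\|f^{(m)}\|\le1\}$ in $L^2[-1,1]$.

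**Theorem 5.3.** *Let $m\to\infty$ and $m/n\to\alpha\in(0,1)$, and let $T$ be $\Delta_0$-optimal. Then*
$$\lim m\,d_n^{1/m}=\lim m\,\big(\max_tP_T(t)\big)^{1/(2m)}=\frac1{\omega_\alpha}.$$
*Moreover, $\omega_\alpha$ is strictly decreasing in $\alpha$.*

**Proof.** By (2.1), $d_n^2\le2\max P_T$. For $\beta<\alpha$ and large $m$, the space $\mathcal V_\beta$ contains a nonzero function orthogonal in $L^2$ to any given $n$-dimensional subspace. Letting $\beta\uparrow\alpha$ gives $\liminf m\,d_n^{1/m}\ge1/\omega_\alpha$.

Now let $\alpha<\beta<1$. Suppose that $\max P_T\ge e^{-o(m)}(m\omega_\beta)^{-2m}$ along a subsequence. By Lemma 2.1(iii), all $\ell_i$ are then $\beta$-bounded. The gaps of $T$ tend to zero, so every point is free for $\beta$. Comparing total masses in Corollary 4.2(i) gives $1/\alpha\le1/\beta$, a contradiction. Therefore
$$\limsup m\,(\max P_T)^{1/(2m)}<1/\omega_\beta .$$
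This proves $\omega_\alpha>\omega_\beta$, and letting $\beta\downarrow\alpha$ completes the proof. □

We turn to smoothing. The quantity $(\lambda/n)^{1/(2m)}$ plays the role of a bandwidth.

**Theorem 5.4.** *Let $\alpha\in(0,1)$, and suppose that*
$$m\to\infty,\qquad n/m\to\infty,\qquad m\,(\lambda/n)^{1/(2m)}\to1/\omega_\alpha .$$

*(i) Minimax designs and $\Delta_\lambda$-optimal designs satisfy*
$$\max_tv_T(t)\sim\frac m{\alpha n},\qquad\mathrm{df}(T)\sim\frac m\alpha,\qquad\xi_T\to\mu_\alpha .$$

*(ii) If arbitrary designs satisfy $\max_tv_T(t)\le(1+o(1))\,m/(\kappa\alpha n)$ for some fixed $\kappa>0$, then every limit point $\mu$ of $\xi_T$ satisfies $\mu\ge\kappa\mu_\alpha$.*

**Proof.** Equip $W^m$ with the Hilbert norm
$$\|f\|_T^2=\frac1n\sum_if(t_i)^2+\frac\lambda n\|f^{(m)}\|^2 .$$
By (2.3), $nv_T(t)=\sum_le_l(t)^2$ for every orthonormal basis $(e_l)$. Let $Z$ be a finite set, and split the space into the functions vanishing on $Z$ and their orthogonal complement. The complement has dimension $|Z|$. Hence, for every interval $J$,
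$$\sum_{t_i\in J}v_T(t_i)\le|Z|+\sup\{f(t)^2:t\in J,\ f|_Z=0,\ \|f\|_T\le1\}.\tag{5.7}$$

Take $\beta<\alpha$, and let $Z$ be $\Delta_0$-optimal with $\lfloor m/\beta\rfloor$ points. By Theorem 5.3 the supremum is at most
$$(n/\lambda)\max P_Z=e^{o(m)}(\omega_\alpha/\omega_\beta)^{2m}\to0 .$$
Letting $\beta\uparrow\alpha$ gives $\mathrm{df}(T)\le(1+o(1))m/\alpha$, uniformly in $T$.

Let $T$ be $\Delta_\lambda$-optimal. Choose $i$ with $v_T(t_i)\le\mathrm{df}(T)/n=o(1)$, and let $T'$ be the design without this observation. It has at least $m$ distinct points, since otherwise a polynomial in (2.3) would give $v_T(t_i)\ge1$. By (2.4), the point $t_i$ maximizes $v_{T'}$. Thus, for all $t$,
$$v_T(t)\le v_{T'}(t)\le v_{T'}(t_i)=\frac{v_T(t_i)}{1-v_T(t_i)}\le(1+o(1))\frac m{\alpha n}.\tag{5.8}$$
The resulting bound on $\max v_T$ holds a fortiori for minimax designs.

Now consider any designs satisfying the hypothesis of (ii). Every sequence with $\|f_m\|_T\le1$ is then $\alpha$-bounded. By (5.7) and Corollary 4.2(ii),
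$$\limsup\frac\alpha m\sum_{t_i\in J}v_T(t_i)\le\mu_\alpha(J)\tag{5.9}$$
for every closed interval $J$. On the other hand, for $\alpha<\beta<1$ and $f\in\mathcal V_\beta$,
$$\frac\lambda n\|f^{(m)}\|^2\le e^{o(m)}(\omega_\beta/\omega_\alpha)^{2m}\|f\|^2=o(1)\,\|f\|_T^2 .$$
Each element of an orthonormal basis of $\mathcal V_\beta$ therefore contributes $1-o(1)$ to $\mathrm{df}(T)$. Letting $\beta\downarrow\alpha$ gives $\mathrm{df}(T)\sim m/\alpha$. Together with (5.9), this shows that
$$\frac\alpha m\sum_iv_T(t_i)\,\delta_{t_i}\to\mu_\alpha .$$
The measure on the left is at most $(1+o(1))\xi_T/\kappa$, which proves (ii). Part (i) follows from (5.8), the case $\kappa=1$, and the inequality $\max v_T\ge\mathrm{df}(T)/n$. □

# 6 Some examples

**Example 6.1.** As $\alpha\to1$ we have $a,c\to0$ and $b\to1$. Hence $\tau(x)\to\sqrt{1-x^{-2}}$, and
$$p_\alpha(t)\to\frac1{\pi\sqrt{1-t^2}},\qquad\log\omega_\alpha\to\int_0^1\frac{s\log s}{\sqrt{1-s^2}}\,ds=\log\frac2e .$$
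We recover the arcsine law and, after rescaling the interval, the exponential rate found by Böttcher and Widom (2007) for $n=m$.

For $\alpha\to0$, write $q=e^{-\epsilon}$. Apply Poisson summation to (3.1) and to $b=(\sum_{j\in\mathbb Z}q^{j^2})^2$. This gives $1/\alpha=1/2+2/\epsilon$ and $b=\pi/\epsilon$, up to terms exponentially small in $1/\epsilon$. Therefore
$$\min_tp_\alpha(t)=p_\alpha(0)=\frac{\alpha b}\pi=\frac12-\frac\alpha4+O(e^{-1/\alpha}),\tag{6.1}$$
and $\mu_\alpha$ tends to the uniform distribution. Also $\omega_\alpha>a\to\infty$. So Theorem 5.4 covers every limit of $m(\lambda/n)^{1/(2m)}$ in $(0,e/2)$.

**Example 6.2.** The density $p_\alpha$ is unbounded near $\pm1$ for every $\alpha\in(0,1)$. In the setting of Theorem 5.2, the maximal variance of the uniform design therefore grows at least exponentially. In the setting of Theorem 5.4, its efficiency with respect to $\max_tv_T(t)$ tends to zero. The efficiency of the $\Delta_\lambda$-optimal design tends to one, which is an asymptotic form of the Kiefer–Wolfowitz equivalence.

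**Example 6.3.** Our theorems make no assertion for fixed $m$, so the following comparison is only an illustration. Take $\alpha=(m-1)/(n-1)$, and give mass $1/(n-1)$ to each interval between neighboring design points. Then (6.1) suggests using the points $\pm1$ together with symmetric interior points of spacing $4/(2n-m-1)$. Table 1 compares this rule with the $G$-optimal designs computed by Dette, Melas and Pepelyshev (2007, Tables 1 and 2).

**Table 1:** *Design points in $(0,1)$ for the cubic spline ($m=2$, $\lambda=0$)*

| $n$ | $G$-optimal | spacing $4/(2n-3)$ | uniform |
|---|---|---|---|
| 6 | 0.21, 0.65 | 0.22, 0.67 | 0.20, 0.60 |
| 8 | 0.15, 0.47, 0.77 | 0.15, 0.46, 0.77 | 0.14, 0.43, 0.71 |
| 10 | 0.12, 0.35, 0.60, 0.83 | 0.12, 0.35, 0.59, 0.82 | 0.11, 0.33, 0.56, 0.78 |
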